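# The Optimal Inertia for the Moving Point Projection Method: An Exact Threshold and the Sharp Worst-Case Constant

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how inertia affects the worst-case speed of the moving point projection method of Ungchittrakool, Plubtieng, Tansee and Thammasiri, run with a constant step size, constant inertia $\theta\in(0,1)$ and Mann parameter zero. On the class of $\kappa$-averaged mappings of Hilbert spaces, $1/2\le\kappa\le1$, there is an exact threshold $\theta_\kappa=(2-\kappa)/(2+2\kappa)$. For $\theta\le\theta_\kappa$, the worst-case residual of the $N$-th iterate is asymptotic to an explicit multiple of $N^{-1/2}$, and the multiple decreases as $\theta$ grows. For every $\theta>\theta_\kappa$, a single mapping makes the residual exceed $N^{-1/2}$ by a power of $N$ infinitely often. Thus $\theta_\kappa$ is the unique asymptotically optimal inertia. It equals $1/4$ for nonexpansive mappings and $1/2$ for resolvents. With this inertia, the method asymptotically needs at most $9/16$ of the worst-case number of iterations of any Mann iteration.

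**MSC:** 47H05, 47H09, 47J25, 65K15, 90C60

**Keywords:** Metric projection; inclusion problem; inertial method; forward-backward algorithm; last-iterate convergence rate

## 1. Introduction

In what follows, $H\ne\{0\}$ is a real Hilbert space, $I$ is the identity, $F(T)$ is the fixed point set of $T$, $\mathbb N=\{1,2,\dots\}$ and $t_+=\max\{t,0\}$. A mapping $T:H\to H$ is *$\kappa$-averaged*, $0<\kappa\le1$, if $T=(1-\kappa)I+\kappa R$ with $R$ nonexpansive. An operator $U$ is *$\alpha$-inverse strongly monotone* if $\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2$ for all $x,y$.

For such a $U$ and a maximally monotone $V:H\to2^H$, consider the problem
$$\text{find } z\in H\text{ such that }0\in(U+V)z.\tag{1.1}$$
Its solutions are the fixed points of the forward-backward mapping of Lions and Mercier [2] and Passty [3],
$$T=J_r^V(I-rU),\qquad J_r^V=(I+rV)^{-1},\qquad 0<r<2\alpha.\tag{1.2}$$
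The accuracy of a point $x$ is measured by its *residual* $\|x-Tx\|$.

The classical way to find a fixed point is Mann's iteration [4],
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n.\tag{1.3}$$
For a constant $\alpha_n\in(0,1)$ its residual is $o(n^{-1/2})$ [5]. In 2020, Gu and Yang [6] found the exact worst-case residual of the proximal point algorithm. It is asymptotic to $1/\sqrt{eN}$ times the initial distance to a solution. Anchored methods reach the order $1/N$ [7], but they do not in general decrease the distance to the solutions at every step, a property called *Fejér monotonicity*.

Alvarez and Attouch [8], and later Lorenz and Pock [9], evaluated the operator at an extrapolated point $x_n+\theta_n(x_n-x_{n-1})$. Such inertia need not help, as the examples in [10, 11] show. In another direction, Solodov and Svaiter [12] projected the current iterate onto a half-space containing the solutions, and Alvarez [13] gave an inertial version that projects the extrapolated point.

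In 2026, Ungchittrakool, Plubtieng, Tansee and Thammasiri [1] proposed building the half-space at the extrapolated point and projecting the current iterate. With constant parameters, and with their Mann parameter $\alpha_n$ equal to zero, their *moving point projection method* is
$$\begin{cases}y_n=x_n+\theta(x_n-x_{n-1}),\\ C_{n+1}=\{z\in H:\|Ty_n-z\|\le\|y_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x_n,\qquad n\in\mathbb N.\end{cases}\tag{1.4}$$
They proved Fejér monotonicity and weak convergence for every $\theta\in[0,1)$, and observed numerically that inertia speeds up their method. They gave no rate. This leaves two questions: does inertia provably help, and how much of it should be used?

We answer both for the last iterate in the worst case. Inertia improves the sharp constant all the way up to an explicit threshold. Beyond the threshold the exponent itself deteriorates, although the method still converges and remains Fejér monotone.

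Slow last iterates are known in other settings, notably for Polyak's subgradient method [14] and for optimistic learning in games [15]. Several of our tools also have precedents. The Lyapunov function is modelled on those for optimistic gradient methods [16, 17], and the origin of the factor $1/e$ is as in [6]. Building examples by interpolation follows [18], and the backward recursion in Lemma 3.7 adapts an idea of Shamir and Zhang [19]. To our knowledge, the threshold, the sharp constant and the construction above the threshold are new.

## 2. Preliminaries

**Lemma 2.1** ([20–22]).

1. *$T$ is $\kappa$-averaged if and only if $(I-T)/2$ is $\kappa^{-1}$-inverse strongly monotone.*
2. *For $r>0$, the $\frac12$-averaged mappings of $H$ are exactly the resolvents $J_r^V$ of maximally monotone operators.*
3. *The mapping (1.2) is $\frac{2\alpha}{4\alpha-r}$-averaged.*
4. *(Kirszbraun–Valentine) Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

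Fix $\kappa\in[\frac12,1]$ and $\theta\in(0,1)$, and put
$$\beta=\frac1\kappa,\qquad\theta_\kappa=\frac{2-\kappa}{2+2\kappa},\qquad\Gamma=1+2(\beta-1)(1-\theta),\qquad\nu=\Gamma-4\theta.$$
Then $2\beta(1-\theta)=1+2\theta+\nu$, and $\nu\ge0$ exactly when $\theta\le\theta_\kappa$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\theta$ and $\kappa$ unless stated otherwise.

An *orbit* is a sequence $(x_n)_{n\ge0}$ satisfying (1.4) for a $\kappa$-averaged $T$ with $F(T)\neq\emptyset$. It is *normalized* if $T0=0$ and $\|x_0\|,\|x_1\|\le1$. Every orbit can be normalized by translating and rescaling. We write
$$G=\tfrac12(I-T),\quad v_n=Gy_n=\rho_nu_n,\quad s_n=x_n-x_{n+1},\quad D_n=\|s_n\|^2+\|s_{n-1}\|^2,$$
where $\rho_n=\|v_n\|$ and $\|u_n\|=1$. If $v_n=0$, we choose $u_n$ with $\langle s_{n-1},u_n\rangle\le0$.

**Lemma 2.2.** *For a normalized orbit, put $\xi_n=\langle u_n,x_{n+1}\rangle$. Then, for $n\in\mathbb N$,*
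$$s_n=(\rho_n+\theta\langle s_{n-1},u_n\rangle)_+\,u_n,\tag{2.1}$$
$$\|x_n\|^2-\|x_{n+1}\|^2=\|s_n\|^2+2\|s_n\||\xi_n|\ge\|s_n\|^2+2(\beta-1)\rho_n\|s_n\|.\tag{2.2}$$
*Moreover, $\|x_n\|\le1$, $\sum_nD_n\le6$ and $\rho_n^2+\|Gx_n\|^2\le CD_n$.*

*Proof.* We have $C_{n+1}=\{z:\langle v_n,y_n-z\rangle\ge\rho_n^2\}$ and $y_n=x_n-\theta s_{n-1}$, which gives (2.1).

If $s_n\ne0$, then $v_n\ne0$ and $\langle u_n,y_n-x_{n+1}\rangle=\rho_n$. Since $G0=0$, also $\langle u_n,y_n\rangle\ge\beta\rho_n$. Hence $\xi_n\ge(\beta-1)\rho_n\ge0$, and expanding $\|x_{n+1}+s_n\|^2$ gives (2.2). The case $s_n=0$ is trivial.

Thus $\|x_n\|\le 1$ and $\sum_{n\ge1}\|s_n\|^2\le1$, while $\|s_0\|\le2$. Finally, $\rho_n\le\|s_n\|+\|s_{n-1}\|$ by (2.1), and $\|Gx_n\|\le\rho_n+\|s_{n-1}\|$. ∎

The next lemma recognizes orbits. Given $\lambda>0$ and any sequence $x=(x_n)_{n\ge0}$, define
$$v_n[x]=\frac{x_n-x_{n+1}}\lambda\quad(n\ge0),\qquad w_n[x]=x_n+\theta(x_n-x_{n-1})-\beta v_n[x]\quad(n\ge1).$$
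Add an index $*$ with $v_*[x]=w_*[x]=0$. For $n\in\mathbb N$ and $j,k\in\mathbb N\cup\{*\}$, let
$$\Pi_n[x]=\lambda\theta\langle v_n[x],v_{n-1}[x]\rangle-(\lambda-1)\|v_n[x]\|^2,$$
$$M_{jk}[x]=\langle v_j[x]-v_k[x],\,w_j[x]-w_k[x]\rangle.$$
Both quantities are additive under orthogonal direct sums of sequences.

**Lemma 2.3.** *If all $\Pi_n[x]=0$ and all $M_{jk}[x]\ge0$, then $x$ is an orbit of a $\kappa$-averaged $T$ with $T0=0$ and $Gy_n=v_n[x]$.*

*Proof.* The inequalities $M_{jk}[x]\ge0$ say that the assignment $0\mapsto0$, $y_n\mapsto y_n-2\beta v_n[x]$ is well defined and nonexpansive. Extend it to $R$ by Lemma 2.1(4), and set $T=(1-\kappa)I+\kappa R$. Then $Gy_n=v_n[x]$. By the computation giving (2.1), the equation $\Pi_n[x]=0$ implies $x_n-P_{C_{n+1}}x_n=\lambda v_n[x]$. ∎

We regard $\mathbb C$ as a real Hilbert space. A geometric sequence $x_n=\mu^n$, with $\mu\ne0,1$, satisfies
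$$w_n[x]=\Psi(\mu)v_n[x],\qquad\Psi(\mu)=\frac\lambda{1-\mu}-\frac{\lambda\theta}\mu-\beta.\tag{2.3}$$
For fixed $b>0$, let $\mu_K=\exp(-b/K+\mathrm i/\sqrt K)$. The expansion $(1-e^w)^{-1}=-w^{-1}+\frac12+O(w)$ gives
$$\sqrt K\,|1-\mu_K|\to1,\qquad\operatorname{Re}\frac1{1-\mu_K}\to b+\frac12\qquad(K\to\infty).\tag{2.4}$$

## 3. Main results

Let $W_N=W_N(\theta,\kappa)$ be the supremum of $\|x_N-Tx_N\|$ over all normalized orbits in all real Hilbert spaces.

**Theorem 3.1.** *Let $\frac12\le\kappa\le1$ and $0<\theta<1$.*

1. *If $\theta\le\theta_\kappa$, then every orbit satisfies $\|x_n-Tx_n\|+\|x_{n+1}-x_n\|=o(n^{-1/2})$, and*
$$\lim_{N\to\infty}\sqrt N\,W_N=\frac{2(1-\theta)}{\sqrt{e\Gamma}}.\tag{3.1}$$
2. *If $\theta>\theta_\kappa$, then there are $\delta>0$, a $\kappa$-averaged mapping of $\ell^2$ with a fixed point, and an orbit such that*
$$\min\{\|x_n-Tx_n\|,\|x_{n+1}-x_n\|\}\ge c\,n^{-1/2+\delta}\tag{3.2}$$
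*whenever $n$ is a sufficiently large power of $2$. Moreover, for some $\delta'>0$ and all $N\in\mathbb N$,*
$$cN^{-1/2+\delta}\le W_N\le CN^{-\delta'}.$$

*Consequently, $\theta_\kappa$ is the unique minimizer of $\lim_N\sqrt N\,W_N$ over $\theta\in(0,1)$.*

The proof consists of six lemmas. Lemmas 3.2–3.4 give part (1), and Lemmas 3.5–3.7 give part (2).

For an orbit, set
$$p_n=(1-\theta)s_{n-1}-v_n,\qquad\Delta_n=v_{n+1}-v_n.$$
Decompose these vectors as $p_n=a_nu_n+p_n^\perp$ and $\Delta_n=d_nu_n+\Delta_n^\perp$, with $p_n^\perp$ and $\Delta_n^\perp$ orthogonal to $u_n$. Let $\phi_n\in[0,\pi]$ be the angle between $u_n$ and $u_{n+1}$. Define
$$L_n=\rho_n^2+\theta\|p_n\|^2+\frac\theta3(a_n)_+^2,$$
$$Z_n=\nu\|\Delta_n^\perp\|^2+\theta\|\Delta_n^\perp-p_n^\perp\|^2,\qquad q_n=\nu\Delta_n^\perp+2\theta(\Delta_n^\perp-p_n^\perp).$$
When $\nu\ge0$, the Cauchy–Schwarz inequality gives
$$\|q_n\|^2\le(\nu+4\theta)Z_n=\Gamma Z_n.\tag{3.3}$$

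**Lemma 3.2.** *If $\theta\le\theta_\kappa$, then for all $n\in\mathbb N$,*
$$L_n-L_{n+1}\ge\left(1-\tfrac12\sin^2\phi_n\right)Z_n+c(a_n^2+d_n^2),\tag{3.4}$$
$$\|Gx_{n+1}\|^2\le L_n.\tag{3.5}$$

*Proof.* We omit the index $n$ and use a prime for the index $n+1$. Note that $\theta\le\frac12$ and $\theta\Gamma\le\theta(3-2\theta)\le1$.

By (2.1),
$$(1-\theta)s=(\rho+A)u,\qquad p'=Au-\Delta,\qquad\text{where }A=\max\{\theta a,-\rho\}.\tag{3.6}$$
Write $A=t\theta a$ with $t\in[0,1]$, taking $t=1$ whenever $A=\theta a$. If $t<1$, then $a<0$ and $s=0$. Put
$$h=\|\Delta^\perp\|=\rho'\sin\phi,\qquad\gamma=\|q\|\sin\phi,\qquad\bar\rho=\rho+(1+\theta)A-\theta a.$$
Since $y-y'=(1+\theta)s_n-\theta s_{n-1}$, we have $(1-\theta)(y-y')=\bar\rho u-\theta p^\perp$. Multiplying $\langle\Delta,y'-y\rangle\ge\beta\|\Delta\|^2$ by $2(1-\theta)$ therefore gives
$$S:=-2\bar\rho d-(1+2\theta)d^2-h^2-\langle\Delta^\perp,q\rangle\ge\nu d^2\ge0.\tag{3.7}$$
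As $|\langle\Delta^\perp,q\rangle|\le\rho'\gamma$, it follows that
$$\rho'\gamma\ge2\bar\rho d+(1+2\theta)d^2+h^2.\tag{3.8}$$

Expanding $\rho'^2=(\rho+d)^2+h^2$ and $\|p'\|^2=(A-d)^2+h^2$, we obtain
$$L-L'=Z+S+\theta Q_t+\tfrac\theta3\left(a_+^2-(a')_+^2\right),$$
where
$$Q_t=d^2+2\big((1+2\theta)t-1\big)ad+(1-t^2\theta^2)a^2.$$
By (3.3), $\theta\gamma^2\le Z\sin^2\phi$. So (3.4) follows once we prove
$$\Lambda:=\frac S\theta+\frac{\gamma^2}2+Q_t+\frac13\left(a_+^2-(a')_+^2\right)\ge c(a^2+d^2).\tag{3.9}$$
Observe that $a'=(\rho+A)\cos\phi-\rho'$ and $\rho+d=\rho'\cos\phi$. Hence
$$a'>0\ \Longrightarrow\ t=1,\quad\cos\phi>0,\quad a'=(\theta a-d)\cos\phi-h\sin\phi\le\theta a-d.\tag{3.10}$$

*Case 1: $d>0$.* Here $\bar\rho\ge\rho+\theta A\ge\rho/2$ and $\rho'>0$. By (3.8),
$$\rho'\gamma\ge\rho d+\|\Delta\|^2\ge d(\rho+\|\Delta\|)\ge d\rho',$$
so $\gamma\ge d$. Also $(a')_+\le a_+$ by (3.10). Thus $\Lambda\ge\frac32d^2-2|a|d+\frac34a^2$, a positive definite form in $(|a|,d)$.

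*Case 2: $d\le0$, $a\le0$, $t=1$.* Now $(a')_+\le|d|$ and $ad\ge0$, so $\Lambda\ge\frac23d^2+\frac34a^2$.

*Case 3: $d\le0$, $t<1$.* Then $a<0$ and $a'\le0$. Since $Q_t$ is concave in $t$ and $ad\ge0$,
$$Q_t\ge\min\{Q_0,Q_1\}\ge\tfrac34(d-a)^2.$$
This proves (3.9) if $|d|\le\frac34|a|$. Otherwise $\bar\rho=\theta(|a|-\rho)\le\frac43\theta|d|$, and (3.8) gives $\rho'\gamma\ge\frac23\|\Delta\|^2$. Moreover, $\rho\le\theta|a|\le|d|$ implies $\rho'\le\|\Delta\|$. Hence $\gamma\ge\frac23|d|\ge\frac12|a|$, and (3.9) holds again.

*Case 4: $d\le0$, $a>0$.* Here $t=1$ and $Q_1+\frac13a^2\ge(a+d)^2+\frac1{12}a^2$. If $a'\le\gamma+\frac12|a+d|$, then $\frac13(a')_+^2\le\frac12\gamma^2+\frac14(a+d)^2$, and so
$$\Lambda\ge\tfrac34(a+d)^2+\tfrac1{12}a^2.$$
Suppose instead that $a'>\gamma+\frac12|a+d|$. Insert $\bar\rho=\rho'\cos\phi-d+\theta^2a$ into the definition of $S$ and use (3.10):
$$S\ge\rho'\big(a'-(\theta a+d)\cos\phi-\gamma\big)+(1-2\theta)d^2-2\theta^2ad\ge-2\theta^2ad.$$
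The last step uses $\theta a+d\le\frac12(a+d)$. Together with $0<a'\le\theta a-d$, this yields
$$\Lambda\ge\tfrac23d^2+\tfrac83\theta ad+\tfrac43(1-\theta^2)a^2\ge\tfrac23(a+d)^2+\tfrac13a^2.$$
This establishes (3.9), and hence (3.4).

For (3.5), put $w=Gx_{n+1}-v$. We have
$$y_n-x_{n+1}=v+\frac{Au-\theta p}{1-\theta},\qquad\|Au-\theta p\|\le\theta\|p\|.$$
From $\langle w,x_{n+1}-y_n\rangle\ge\beta\|w\|^2$ we get
$$\|Gx_{n+1}\|^2-\rho^2\le\frac{2\theta}{1-\theta}\|p\|\|w\|-(2\beta-1)\|w\|^2\le\frac{\theta^2\|p\|^2}{(1-\theta)^2(2\beta-1)}.$$
This is at most $\theta\|p\|^2$, because $(2\beta-1)(1-\theta)=\nu+3\theta\ge3\theta$ and $\theta\le\frac12$. ∎

By Lemma 2.2, $L_n\le CD_n$, so $\sum_nL_n\le C$ for normalized orbits. When $\theta\le\theta_\kappa$, the sequence $(L_n)$ is nonincreasing, and therefore
$$L_n\le C/n\qquad\text{and}\qquad nL_n\to0.\tag{3.11}$$

**Lemma 3.3.** *If $\theta\le\theta_\kappa$, then $\limsup_N\sqrt N\,W_N\le2(1-\theta)/\sqrt{e\Gamma}$.*

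*Proof.* For a normalized orbit, put $\ell_n=\Gamma L_n/(1-\theta)^2$ and $E_n=\|x_n\|^2$. By (3.5), it suffices to show that $N\ell_N\le1/e+o(1)$ uniformly over such orbits. We may assume $N\ell_N\ge1/e$.

Fix $\varepsilon\in(0,1)$, let $N$ be large, and put $m=\lceil\varepsilon N\rceil$. All sums below run over $m\le n<N$. Constants may depend on $\varepsilon$, but not on $N$ or the orbit. By (3.4) and (3.11),
$$\frac cN\le L_n\le\frac CN\quad(m\le n\le N),\qquad\sum(Z_n+a_n^2+d_n^2)=O(N^{-1}).\tag{3.12}$$
By (3.6), $\|(1-\theta)s_n-v_n\|\le\|p_n\|$. In particular, $\rho_n$, $\|p_n\|$ and $\|s_n\|$ are $O(N^{-1/2})$ in this range.

*Step 1: error terms.* Sum the identity $\|\Delta_n\|^2=\rho_{n+1}^2-\rho_n^2-2\rho_nd_n$ and apply Cauchy–Schwarz. Using also $\|p_n\|^2\le a_n^2+2\|\Delta_n\|^2+2Z_n/\theta$, we obtain
$$\sum(\|\Delta_n\|^2+\|p_n\|^2)=O(N^{-1/2}).$$
Since $\rho_n\sin\phi_n\le\|\Delta_n\|$ and $|\xi_n|\le1$,
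$$L_n(\sin^2\phi_n+\xi_n^2)\le C\left(\|\Delta_n\|^2+\|p_n\|^2+N^{-1/2}\|s_n\||\xi_n|\right).$$
By (2.2), $\sum\|s_n\||\xi_n|\le\frac12$. The lower bound in (3.12) now gives $\sum(\sin^2\phi_n+\xi_n^2)=O(N^{1/2})$. By Cauchy–Schwarz, the numbers
$$\mathcal E_n=N^{-1/2}\|p_n\|+\|q_n\|\sin\phi_n+(|a_n|+|d_n|)|\xi_n|$$
therefore satisfy $\sum\mathcal E_n=O(N^{-1/4})$.

*Step 2: two difference inequalities.* From (2.2) and the definition of $\Gamma$,
$$E_{n+1}-E_n\le-\ell_n+C\mathcal E_n.\tag{3.13}$$
Put $\hat q_n=q_n/(1-\theta)$. By (3.3) and (3.4), $\ell_n-\ell_{n+1}\ge(1-\frac12\sin^2\phi_n)\|\hat q_n\|^2$. Since $N\|\hat q_n\|^2\ge2\langle\hat q_n,x_{n+1}\rangle-E_n/N$, we get
$$N(\ell_n-\ell_{n+1})\ge2\langle\hat q_n,x_{n+1}\rangle-E_n/N-C\mathcal E_n.$$
Let $\zeta_n=(\Gamma v_n+2\theta p_n)/(1-\theta)$ and $P_n=\langle\zeta_n,x_n\rangle=O(N^{-1/2})$. By (3.6), the vector $\zeta_{n+1}-\zeta_n-\hat q_n$ is a multiple of $u_n$ of norm at most $C(|a_n|+|d_n|)$. Hence
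$$\langle\hat q_n,x_{n+1}\rangle=P_{n+1}-P_n+\langle\zeta_n,s_n\rangle+O(\mathcal E_n)=P_{n+1}-P_n+\ell_n+O(\mathcal E_n).$$
Thus $Y_n=N\ell_n+2P_n$ satisfies
$$Y_{n+1}-Y_n\le-2\ell_n+E_n/N+C\mathcal E_n.\tag{3.14}$$

*Step 3: summation.* The functions $f(t)=te^t$ and $g(t)=(1-t)e^t$ are nonnegative on $[0,1]$, and they satisfy $f'=2f+g$ and $g'=-f$. Put $t_n=(n-m)/N$ and $\Phi_n=f(t_n)Y_n+g(t_n)E_n$. By (3.13), (3.14) and Taylor's formula, with all functions evaluated at $t_{n+1}$,
$$\Phi_{n+1}-\Phi_n\le(f'-2f-g)\ell_n+(f+g')\frac{E_n}N+C\mathcal E_n+CN^{-3/2}.$$
The first two terms vanish, and $\Phi_m=E_m\le1$. Summing gives
$$f(1-m/N)\,N\ell_N\le1+O(N^{-1/4}).$$
Let $N\to\infty$ and then $\varepsilon\to0$. Since $f(1)=e$, the claim follows. ∎

**Lemma 3.4.** *For every $\theta\in(0,1)$, $\liminf_N\sqrt N\,W_N\ge2(1-\theta)/\sqrt{e\Gamma}$.*

*Proof.* Fix $b>\Gamma/2$. Let $K=2bN$, $x_n=\mu_K^n$ and $\lambda=(1-\theta\operatorname{Re}\mu_K^{-1})^{-1}$. Then $\Pi_n[x]=0$. As $N\to\infty$, we have $\lambda\to1/(1-\theta)$, and (2.4) gives
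$$\operatorname{Re}\Psi(\mu_K)\to\frac{b-\Gamma/2}{1-\theta}>0.$$
For large $N$, multiplication by $(\Psi(\mu_K)+\beta)^{-1}$ is therefore a $\beta$-inverse strongly monotone operator $G$ on $\mathbb C$, and $Gy_n=v_n[x]$. As in Lemma 2.3, $x$ is a normalized orbit of $T=I-2G$. Its residual is
$$2|Gx_N|\sim\frac{2(1-\theta)}{\sqrt K}e^{-bN/K}=\frac{2(1-\theta)}{\sqrt{2beN}}.$$
Now let $b\downarrow\Gamma/2$. ∎

For the next two lemmas, assume $\theta>\theta_\kappa$. This allows us to fix $\lambda$ with
$$\max\left\{1,\frac{2\beta}{1+2\theta}\right\}<\lambda<\min\left\{\frac1{1-\theta},\frac\beta\theta\right\}.\tag{3.15}$$
For this $\lambda$, a rapidly oscillating sequence can satisfy the inequalities $M_{jk}\ge0$ with room to spare. The surplus compensates for small violations by a slowly varying sequence.

**Lemma 3.5.** *There is $\varepsilon>0$ with the following property. Let $x^{(1)}$ be a sequence in a separable Hilbert space with $\tau_n:=\|v_n[x^{(1)}]\|>0$, and put $\tau_*=0$. Suppose that, for all $n\in\mathbb N$ and $j,k\in\mathbb N\cup\{*\}$,*
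$$\|v_n[x^{(1)}]-v_{n-1}[x^{(1)}]\|\le\varepsilon\tau_n,\qquad M_{jk}[x^{(1)}]\ge-\varepsilon(\tau_j^2+\tau_k^2).\tag{3.16}$$
*Then some orbit in $\ell^2$ satisfies $\min\{\|x_n-Tx_n\|,\|x_{n+1}-x_n\|\}\ge c\tau_n$ for all $n\in\mathbb N$.*

*Proof.* We take $\varepsilon$ small, and all constants are independent of it. By (3.16), $\tau_{n\pm1}=(1+O(\varepsilon))\tau_n$ and
$$\Pi_n[x^{(1)}]=(c_1+O(\varepsilon))\tau_n^2,\qquad c_1=1-\lambda(1-\theta)>0.$$

*An oscillating component.* We have $\operatorname{Re}\Psi(e^{\mathrm i\omega})=\lambda/2-\lambda\theta\cos\omega-\beta$. By (3.15), this is positive on some interval $J=[\omega_0,\pi]$ with $\pi/2\le\omega_0<\pi$. In $L^2(J;\mathbb C)$, let $\chi_n(\omega)=e^{\mathrm in\omega}$ and $\psi(\omega)=(1-e^{\mathrm i\omega})/\lambda$. Then $v_n[\chi]=\psi\chi_n$ and
$$\Pi_n[\chi]=\int_J(\lambda\theta\cos\omega-\lambda+1)|\psi|^2\,d\omega=:-c_2<0.$$
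For real $\sigma,\sigma'$ and distinct $j,k\in\mathbb N$, (2.3) gives
$$\begin{aligned}&\langle\sigma v_j[\chi]-\sigma'v_k[\chi],\ \sigma w_j[\chi]-\sigma'w_k[\chi]\rangle\\&\quad=\int_J\operatorname{Re}\Psi(e^{\mathrm i\omega})\,|\psi|^2\big(\sigma^2+\sigma'^2-2\sigma\sigma'\cos((j-k)\omega)\big)\,d\omega\ge c(\sigma^2+\sigma'^2).\end{aligned}\tag{3.17}$$
The constant is uniform in $j,k$. Indeed, $1-|\cos|\ge\frac12\sin^2$, and $\int_J\sin^2(l\omega)\,d\omega$ is positive for each $l\in\mathbb N$ and tends to $|J|/2$.

Set $x_n^{(2)}=\sigma_n\chi_n$, where $\sigma_n=\tau_n\sqrt{(c_1-\sqrt\varepsilon)/c_2}$. The vectors $v_n[x^{(2)}]$, $v_{n-1}[x^{(2)}]$ and $w_n[x^{(2)}]$ differ by $O(\varepsilon\tau_n)$ from $\sigma_n$ times the corresponding vectors for $\chi$, and the latter are bounded. Using (3.17), with $\sigma'=0$ for the index $*$, we obtain
$$M_{jk}[x^{(2)}]\ge c(\tau_j^2+\tau_k^2)\qquad(j\ne k).\tag{3.18}$$
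In the same way,
$$B_n:=\Pi_n[x^{(1)}]+\Pi_n[x^{(2)}]=(\sqrt\varepsilon+O(\varepsilon))\tau_n^2>0.$$

*A correcting component.* Let $(\mathbf e_n)_{n\ge0}$ be an orthonormal basis of a third space. Put $x_n^{(3)}=\sqrt{\gamma_n}\,\mathbf e_n$, with $\gamma_0=0$ and $\gamma_n\ge0$ to be chosen. Then
$$\Pi_n[x^{(3)}]=-c_3(\gamma_n+\vartheta\gamma_{n+1}),\qquad c_3=\frac{\lambda\theta+\lambda-1}{\lambda^2},\quad\vartheta=\frac{\lambda-1}{\lambda\theta+\lambda-1}\in(0,1).$$
For $n\ge1$, choose $\gamma_n=c_3^{-1}\sum_{l\ge0}(-\vartheta)^lB_{n+l}$. Since $B_{n+1}/B_n=1+O(\sqrt\varepsilon)$, the terms of this alternating series decrease geometrically in modulus. Hence $0\le\gamma_n\le B_n/c_3$, and
$$\Pi_n[x^{(3)}]=-B_n,\qquad|M_{jk}[x^{(3)}]|\le C\sqrt\varepsilon\,(\tau_j^2+\tau_k^2).\tag{3.19}$$

*The orbit.* Let $x=x^{(1)}\oplus x^{(2)}\oplus x^{(3)}$, which lies in a space isometric to $\ell^2$. For small $\varepsilon$, (3.16), (3.18) and (3.19) show that Lemma 2.3 applies. Clearly $\|x_{n+1}-x_n\|\ge\lambda\tau_n$. Moreover,
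$$\|v_n[x]\|^2=\left(1+c_1\|\psi\|^2/c_2+O(\sqrt\varepsilon)\right)\tau_n^2.$$
Since $G$ is $\beta^{-1}$-Lipschitz and $\lambda\theta<\beta$, it follows that
$$\|Gx_n\|\ge\|v_n[x]\|-\frac{\lambda\theta}\beta\|v_{n-1}[x]\|\ge c\tau_n.\qquad∎$$

**Lemma 3.6.** *For every $\varepsilon>0$, some sequence $x^{(1)}$ in a separable Hilbert space satisfies (3.16), has all $\tau_n>0$, and has $\tau_n\ge n^{-1/2+\delta}$ for all large powers of $2$. Here $\delta>0$ may depend on $\varepsilon$.*

*Proof.* Take $b=\beta+1$ in the definition of $\mu_K$. By (2.4), for all large $K$,
$$\operatorname{Re}\Psi(\mu_K)\ge0,\qquad|\Psi(\mu_K)|\le C\sqrt K,\qquad\tfrac12\le\sqrt K\,|1-\mu_K|\le2.$$
We use two kinds of sequences in $\mathbb C$, each with a large integer *scale* $K$ and an *amplitude* $\sigma>0$. For a single such sequence $z$, we abbreviate $v_n[z]$ and $w_n[z]$ to $v_n$ and $w_n$.

A *free mode* is $z_n=\sigma\sqrt K\mu_K^n$. It satisfies $M_{jk}[z]\ge0$ and $|v_n-v_{n-1}|\le C|v_n|/\sqrt K$. Also $|v_n|\ge c\sigma$ for $0\le n\le K$.

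A *driven mode*, starting at an integer time $t\ge1$, is
$$z_n=\sigma\sqrt K\,\varphi_n\mu_K^{n-t},\qquad\varphi_n=\min\{1,(n-t)_+/K\}.$$
Its *window* is $[t,t+K]$. For $n$ outside the window, the triple $(z_{n-1},z_n,z_{n+1})$ is zero or geometric with ratio $\mu_K$. For $n$ inside, it differs from such a triple by $O(\sigma/\sqrt K)$. Let $\mathbf 1_n$ be the indicator of the window. Then
$$|v_n|\le C\sigma,\qquad|w_n-\Psi(\mu_K)v_n|\le C\sigma\mathbf 1_n,\qquad|v_n-v_{n-1}|\le\frac C{\sqrt K}(|v_n|+\sigma\mathbf 1_n),\tag{3.20}$$
and $|v_n|\ge c\sigma$ for $t+K\le n\le t+2K$. Since $\operatorname{Re}\Psi(\mu_K)\ge0$, the first two estimates give, with $\mathbf 1_*=0$,
$$M_{jk}[z]\ge-C\sigma^2(\mathbf 1_j+\mathbf 1_k).\tag{3.21}$$

Fix $\eta\in(0,1)$ and a large integer $m_0$. For each integer $l\ge m_0+2$, form a group consisting of:

- one free mode of scale $2^l$ and squared amplitude $\sigma_l^2=2^{-l}l^{-2}$;
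- for each $m_0\le m\le l-2$, a driven mode of scale $2^m$, starting time $2^l-2^{m+1}$ and squared amplitude $\sigma_{l,m}^2=\eta(1+\eta)^{l-2-m}\sigma_l^2$.

Let $x^{(1)}$ be the orthogonal sum of all these modes. It is well defined, because at each time only finitely many driven modes are nonzero and the $l$-th free mode has modulus at most $1/l$. The free modes ensure $\tau_n>0$. The windows of group $l$ lie in $[2^{l-1},2^l)$ and meet only at endpoints, so each $n$ belongs to at most two windows.

Suppose $n$ lies in the window of the mode $(l,m)$. The lower bound $|v_n|\ge c\sigma$ then holds for the $l$-th free mode and for all modes $(l,m')$ with $m'>m$. Therefore
$$\tau_n^2\ge c\Big(\sigma_l^2+\sum_{m'>m}\sigma_{l,m'}^2\Big)=c\,\sigma_{l,m}^2/\eta.$$
Summing (3.21) and the square of the last estimate in (3.20) over the driven modes, and adding the free modes, gives
$$M_{jk}[x^{(1)}]\ge-C\eta(\tau_j^2+\tau_k^2),\qquad\|v_n[x^{(1)}]-v_{n-1}[x^{(1)}]\|^2\le C2^{-m_0}\tau_n^2.$$
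The constants do not depend on $\eta$ or $m_0$. Thus (3.16) holds for small $\eta$ and large $m_0$.

At $n=2^l$, the lower bound holds for every mode of group $l$. Hence
$$\tau_{2^l}^2\ge c\,2^{-l}l^{-2}(1+\eta)^{l-1-m_0}.$$
Any $\delta\in(0,\frac12\log_2(1+\eta))$ has the required property. ∎

**Lemma 3.7.** *For every $\theta\in(0,1)$ there is $\delta'>0$ such that $W_N\le CN^{-\delta'}$.*

*Proof.* Take a normalized orbit. By Lemma 2.1(2), $I-G=J_1^{\mathcal A}$ for a maximally monotone $\mathcal A$. Thus $v_j\in\mathcal A\bar y_j$, where $\bar y_j=y_j-v_j$.

Fix $1\le m<N$. We define a comparison sequence starting from $z_{m+1}=\bar y_m$. If $s_j=0$, put $z_{j+1}=z_j$. Otherwise write $s_j=\lambda_jv_j$ and put
$$z_{j+1}=J_{\lambda_j}^{\mathcal A}z_j=z_j-\lambda_jg_j,\qquad g_j\in\mathcal Az_{j+1}.$$
Monotonicity gives $\|g_j\|\le\|g\|$ for every $g\in\mathcal Az_j$. By induction, $\|g_j\|\le\rho_m$.

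Suppose $s_j\ne0$. The inequality $\langle v_j-g_j,\bar y_j-z_{j+1}\rangle\ge0$ is equivalent to
$$\|x_{j+1}-z_{j+1}\|^2-\|x_j-z_j\|^2\le\|x_{j+1}-\bar y_j\|^2-\|x_j-\bar y_j-\lambda_jg_j\|^2.$$
The vector $x_{j+1}-\bar y_j=\theta s_{j-1}-(s_j-v_j)$ is orthogonal to $u_j$. Hence
$$\|x_{j+1}-\bar y_j\|^2=\theta^2\|s_{j-1}\|^2-\|s_j-v_j\|^2,\qquad\|x_j-\bar y_j\|\ge\|s_j\|.$$
Let $\bar\theta=(1+\theta)/2$. If $\lambda_j\ge1/(1-\bar\theta)$, then $\|s_j-v_j\|\ge\bar\theta\|s_j\|$. Otherwise Young's inequality gives $\|x_j-\bar y_j-\lambda_jg_j\|^2\ge\bar\theta^2\|s_j\|^2-C\rho_m^2$. In both cases, and trivially when $s_j=0$,
$$\|x_{j+1}-z_{j+1}\|^2-\|x_j-z_j\|^2\le\theta^2\|s_{j-1}\|^2-\bar\theta^2\|s_j\|^2+C\rho_m^2.$$
Sum over $m<j\le N$. Since $\bar\theta>\theta$ and $\rho_m^2+\|x_{m+1}-z_{m+1}\|^2\le CD_m$, there is $C_0\ge1$ such that
$$\sum_{j=m+1}^ND_j\le C_0(N-m)D_m.$$
For $\Sigma_k=\sum_{j=N-k+1}^ND_j$ and $1\le k<N$, this gives
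$$\Sigma_{k+1}\ge\Big(1+\frac1{C_0k}\Big)\Sigma_k\ge\Big(1+\frac1k\Big)^{1/C_0}\Sigma_k.$$
Therefore $D_N\le N^{-1/C_0}\Sigma_N\le6N^{-1/C_0}$. Lemma 2.2 gives the claim with $\delta'=1/(2C_0)$. ∎

**The proof of Theorem 3.1.** Let $\theta\le\theta_\kappa$. The $o(n^{-1/2})$ estimate follows from (3.5), (3.11) and $\|s_n\|^2\le CL_n$. Lemmas 3.3 and 3.4 give (3.1).

Let $\theta>\theta_\kappa$. Lemmas 3.5 and 3.6 give (3.2). After rescaling that orbit, we get $W_N\ge cN^{-1/2+\delta}$ for large powers of $2$. Deleting the first term of a normalized orbit leaves a normalized orbit, so $W_N$ is nonincreasing. The lower bound therefore extends to all $N$. The upper bound is Lemma 3.7.

Finally, $(1-\theta)^2/\Gamma$ is strictly decreasing in $\theta$, while $\sqrt N\,W_N\to\infty$ for $\theta>\theta_\kappa$. Hence $\theta_\kappa$ is the unique minimizer. ∎

**Remark 3.8.** By Lemma 2.2, the squared residuals are summable for every $\theta\in(0,1)$. The best of the first $N$ iterates thus always has residual $o(N^{-1/2})$. The loss in Theorem 3.1(2) concerns the last iterate.

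## 4. Applications and comparisons

We now return to the inclusion problem.

**Corollary 4.1.** *Fix $\alpha>0$, $r\in(0,2\alpha)$ and $\theta\in(0,1)$, and apply (1.4) to the mapping (1.2).*

1. *If $\theta\le\dfrac{3\alpha-r}{6\alpha-r}$, then $\|x_n-Tx_n\|=o(n^{-1/2})$ for every solvable problem (1.1) and all starting points.*
2. *If $\theta>\min\left\{\dfrac12,\dfrac{4\alpha-r}{4\alpha+2r}\right\}$, then (3.2) holds along the large powers of $2$ for some solvable problem (1.1) in $\ell^2$ and some starting points.*

*In particular, the rate $o(n^{-1/2})$ holds for all solvable problems and all step sizes $r\in(0,2\alpha)$ if and only if $\theta\le\frac14$.*

*Proof.* For (1), apply Theorem 3.1(1) with $\kappa=2\alpha/(4\alpha-r)$.

For (2) with $r\ge\alpha$, take $T$ from Theorem 3.1(2) with $\kappa=r/(2\alpha)$, and put $U=(I-T)/r$ and $V=0$. By Lemma 2.1(1), $U$ is $\alpha$-inverse strongly monotone. For $r<\alpha$, take $\kappa=\frac12$ and $U=0$, and write $T=J_r^V$ by Lemma 2.1(2).

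Both bounds on $\theta$ exceed $\frac14$ and tend to $\frac14$ as $r\uparrow2\alpha$. ∎

**Example 4.2** (Comparison with Mann's iteration). Let $T=(1-\kappa)I+\kappa e^{\mathrm i\omega}I$ on $\mathbb C$, with $\omega=2/\sqrt N$, and let $x_0=1$. For any real $\alpha_n$, a step of (1.3) multiplies $x_n$ by a point of the line through $1$ and $e^{\mathrm i\omega}$. Such a point has modulus at least $\cos(\omega/2)$. So every Mann iteration, even an adaptive one, satisfies
$$\|x_N-Tx_N\|\ge2\kappa\sin(\omega/2)\cos^N(\omega/2)\sim\frac{2\kappa}{\sqrt{eN}}.$$
At $\theta=\theta_\kappa$ we have $\Gamma=4\theta_\kappa$. The square of the constant in (3.1) is then $4\kappa^2/e$ multiplied by
$$\frac9{8(1+\kappa)(2-\kappa)}\in\left[\frac12,\frac9{16}\right].$$
This factor asymptotically bounds the ratio of the worst-case iteration counts. Both methods evaluate $T$ once per step.

| Class of mappings | Optimal inertia | $\lim NW_N^2$ | Lower bound for (1.3) |
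|---|---|---|---|
| Nonexpansive ($\kappa=1$) | $1/4$ | $9/(4e)$ | $4/e$ |
| $2/3$-averaged | $2/5$ | $9/(10e)$ | $16/(9e)$ |
| Resolvents ($\kappa=1/2$) | $1/2$ | $1/(2e)$ | $1/e$ |

In the last row, $1/e$ is the sharp constant of the proximal point algorithm [6]. Method (1.4) with $\theta=\frac12$ thus asymptotically halves its worst-case iteration count while remaining Fejér monotone.

**Remark 4.3.** The experiments in [1] use $r/\alpha=1.65$ and $r/\alpha=1.96$. For these ratios, Corollary 4.1 places the transition in $[0.310,0.322]$ and $[0.2574,0.2576]$, respectively, below the cap $0.5$ used there. This does not conflict with those experiments, which concern strongly monotone problems and variable parameters.

## 5. Conclusion

For method (1.4) on $\kappa$-averaged mappings, $\frac12\le\kappa\le1$, the asymptotically optimal constant inertia for the last iterate is $(2-\kappa)/(2+2\kappa)$. Up to this value, inertia improves the exact worst-case constant, which gives a rigorous counterpart to the speed-up observed in [1]. Above it, the worst-case rate remains polynomial but has a strictly worse exponent.

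We have not determined that exponent, nor closed the gap in Corollary 4.1 for a fixed step size. Variable parameters and nonzero Mann parameters are also not covered.
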